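# The Price of Subsampling: Minimax Gaps for Local Variational Families on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference scales because its objective can be estimated from a mini-batch. When local latent variables interact, this restricts the variational family: we must be able to draw a few latent variables without drawing the rest. Call a distribution *$s$-local* if each latent variable is computed from at most $s$ independent random seeds and each seed affects at most $s$ latent variables.

We study pairwise models on an arbitrary bounded-degree graph $G$, with a diagonally dominant Gaussian prior and log likelihoods whose first four derivatives are bounded by $\kappa$. Once $\kappa$ exceeds a fixed power of $2s$, we show that the worst-case KL divergence of the best $s$-local distribution is $\Theta(\mathrm{cut}_s(G)\log\kappa)$. Here $\mathrm{cut}_s(G)$ is the least number of edges whose deletion leaves components of at most $s$ vertices. The lower bound allows unlimited data-dependent parameters. The upper bound is attained by differentiable annealed importance sampling (DAIS) with a surrogate likelihood.

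We also analyze untuned DAIS, whose mini-batch cost in these models is independent of the size of the dataset. On a bounded-degree family of graphs, its gap per site vanishes uniformly for every fixed $\kappa$ if and only if the family is hyperfinite. No mixing assumption is needed.

## 1 Introduction

Large Bayesian models often attach a latent variable to each time point, location or individual, and let neighboring variables interact. State-space models, spatial fields and crossed random effects are common examples. Here the latent dimension grows with the dataset, and even one complete sample from a variational distribution can be too expensive to draw at every optimization step.

Differentiable annealed importance sampling (DAIS) builds flexible variational distributions from unadjusted Hamiltonian dynamics (Geffner & Domke, 2021; Zhang et al., 2021). Jankowiak & Phan (2022) made it compatible with subsampling by guiding the dynamics with a surrogate likelihood. Their treatment of local latent variables requires conditional independence, so that the chains do not interact. They identify models with local variables as the main direction left open.

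Dropping conditional independence raises a question about variational inference as a whole. One can always cut the model into small blocks and approximate each block separately. One might hope to do much better with overlapping constructions such as local flows or Markov chains, which have no artificial boundaries. How much accuracy must *every* locally sampled family give up?

In this work we answer this question up to constants on every bounded-degree graph, for the smooth pairwise models of Sec. 2, in the regime where the derivative bound $\kappa$ is at least a fixed power of the locality budget.

- **The minimax gap is of order $\mathrm{cut}_s(G)\log\kappa$** (Theorem 1). Surrogate likelihood DAIS attains it by pinning a separator to learned values. No $s$-local family does better in the worst case, however it is parameterized or trained.
- **The lower bound extends in three directions** (Propositions 1–3). It survives a limited amount of shared randomness. It has an analogue for low-noise linear regression with vector-valued sites. On expanders a fixed $\kappa$ forces a linear gap for all $s$ up to order $N/\log N$.
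- **Untuned DAIS is uniformly consistent per site exactly on hyperfinite families** (Theorem 2 and Corollary 1). For each fixed $\kappa$ this covers chains, grids and bounded-degree planar graphs, even if the annealing path crosses a phase transition.

The main difficulty is the lower bound. Learned parameters can break any symmetry of the posterior and can store any of its modes, so we must show that a local sampler misses *entropy*. We do this by constructing, on an arbitrary graph, a code whose dimension is proportional to $\mathrm{cut}_s(G)$ and whose codewords cannot be changed on $s$ or fewer sites.

## 2 Problem setting

Let $G$ be a graph on sites $[N]=\{1,\dots,N\}$ with edge set $E$ and degrees at most $\Delta$, where $\Delta\ge1$. Site $i$ carries a latent variable $w_i\in\mathbb R$. Observations are attached to sites and edges, and

$$
p(\mathcal D,w)=\mathcal N\big(w\mid 0,(I+Q)^{-1}\big)\,e^{\Psi_{\rm L}(w)},\qquad \Psi_{\rm L}(w)=\sum_i\psi_i(w_i)+\sum_{ij\in E}\psi_{ij}(w_i,w_j). \tag{1}
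$$

We write $\pi$ for the posterior and treat the normalizer of the prior as known. For $\kappa\ge2$ the class $\mathcal M(G,\kappa)$ consists of the models satisfying two conditions:

- $Q$ is symmetric, is supported on the diagonal and on $E$, and has $\sum_j|Q_{ij}|\le1-1/\kappa$ for every $i$.
- Each $\psi$ is $C^4$, with all partial derivatives of orders one to four bounded by $\kappa$ in absolute value.

Examples include rescaled first-order autoregressive priors combined with logistic or Student's t likelihoods. The posterior may be multimodal.

A reparameterized mini-batch estimator simulates only the variables that enter the selected terms. The following definition captures this.

**Definition 1.** A distribution $q$ is *$s$-local* if it is the law of a vector $w$ computed from independent seeds $\xi_1,\xi_2,\dots$, where each $w_i$ uses at most $s$ seeds and each seed is used by at most $s$ sites.

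The seeds may have any distribution, and the sites sharing a seed need not be close in $G$. The maps from seeds to sites are arbitrary measurable functions and may depend on the entire dataset. The definition covers mean-field and block mean-field families, flows with bounded receptive fields, and a bounded number of parallel local MCMC steps. We want to determine

$$
\Gamma^*(G,\kappa,s)=\sup_{\mathcal M(G,\kappa)}\ \inf_{q\ s\text{-local}}\mathrm{KL}(q\,\|\,\pi).
$$

Let $\mathrm{cut}_s(G)$ be the least number of edges whose deletion leaves components of at most $s$ sites. For $s\le N/2$, standard values are:

| Graph | $\mathrm{cut}_s(G)$ |
|---|---|
| Path | $\Theta(N/s)$ |
| Cube in $\mathbb Z^d$ | $\Theta(Ns^{-1/d})$ |
| Bounded-degree planar graph (Lipton & Tarjan, 1980) | $O(Ns^{-1/2})$ |
| Bounded-degree expander | $\Theta(N)$ |

A family of graphs is *hyperfinite* if $\mathrm{cut}_s(G)/N\to0$ uniformly over the family as $s\to\infty$ (Elek, 2007). We write $\partial S$ for the set of edges with exactly one endpoint in $S$.

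## 3 Background

### 3.1 DAIS and surrogate likelihoods

We use unit masses and full momentum refreshment. DAIS draws $w^0\sim q_0$. At step $k=1,\dots,K$ it draws a fresh $v^k\sim\mathcal N(0,I)$ and sets

$$
\hat w^k=w^{k-1}+\tfrac\eta2v^k,\qquad \hat v^k=v^k-\eta\nabla V_{\beta_k}(\hat w^k),\qquad w^k=\hat w^k+\tfrac\eta2\hat v^k. \tag{2}
$$

Up to an additive constant, $V_\beta=-(1-\beta)\log q_0-\beta\log p(\mathcal D,\cdot)$. The bound is

$$
\mathcal L=\mathbb E\Big[\log p(\mathcal D,w^K)-\log q_0(w^0)-\tfrac12\sum_{k=1}^K\big(|\hat v^k|^2-|v^k|^2\big)\Big]. \tag{3}
$$

SL-DAIS uses a surrogate inside $V_\beta$ and keeps the true model in Eqn. 3. In either case the gap $\log p(\mathcal D)-\mathcal L$ is at least $\mathrm{KL}(q\,\|\,\pi)$, where $q$ is the law of the output (Jankowiak & Phan, 2022, Proposition 1). By the chain rule the same holds for any auxiliary-variable ELBO. Our lower bounds on the KL divergence therefore apply to all such objectives.

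### 3.2 Logarithmic Sobolev inequalities

Write $\mathcal I(\rho\|\pi)=\mathbb E_\rho|\nabla\log(\rho/\pi)|^2$. We say that $\pi$ satisfies $\mathrm{LSI}(\Lambda)$ if $\mathrm{KL}(\rho\|\pi)\le\Lambda\,\mathcal I(\rho\|\pi)$ for all $\rho$. We use three classical facts (Bakry et al., 2014, Ch. 5):

- An $a$-strongly convex potential gives $\mathrm{LSI}(1/(2a))$.
- Adding a function of oscillation $\omega$ to the potential multiplies the constant by at most $e^\omega$.
- A product of measures satisfying $\mathrm{LSI}(\Lambda)$ satisfies $\mathrm{LSI}(\Lambda)$.

We write $h$ for differential entropy and $H$ for discrete entropy. The Gaussian LSI implies $-h(\rho)\le\frac12\mathbb E_\rho|\nabla\log\rho|^2$.

## 4 Subsampling interacting chains

### 4.1 DAIS with the true likelihood

The chains at different sites interact, but influence travels only one edge per step.

**Lemma 1.** *If $q_0$ is a product distribution, the DAIS bound for Eqn. 1 has an unbiased estimator with mini-batch size $B$ and cost $O_\Delta(BKb_K)$, where $b_K$ is the largest size of a ball of radius $K$ in $G$.*

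*Proof.* Give site $i$ the seed $(w_i^0,v_i^1,\dots,v_i^K)$. The derivative $\partial_iV_\beta$ involves only $i$ and its neighbors. By induction, $w_i^k$ and $\hat v_i^k$ can be computed from the ball of radius $k$ around $i$. The integrand in Eqn. 3 is a known constant plus a sum of $N+|E|$ site and edge terms. Evaluate $B$ uniformly chosen terms and multiply their sum by $(N+|E|)/B$. ∎

Given the seeds, this estimator is unbiased for the full integrand, and its gradient is unbiased for the full reparameterized gradient.

### 4.2 Pinned SL-DAIS

The balls in Lemma 1 grow with $K$, and a surrogate can stop this growth. We adapt a suggestion of Jankowiak & Phan (2022, Sec. A.1), which is to replace local variables inside the surrogate by learnable point values.

1. Choose a set $P$ such that every component of $G-P$ has at most $s$ sites. Taking one endpoint of each edge in an optimal cut gives $|P|\le\mathrm{cut}_s(G)$.
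2. Draw $w_P\sim\mathcal N(\tilde w,\tau^2I)$, where $\tilde w$ and $\tau$ are variational parameters. These coordinates are not moved.
3. Run Eqn. 2 on the other coordinates, guided by the surrogate $\log p(\mathcal D,w_{P^c},\tilde w)$.
4. Evaluate Eqn. 3 with the true model, including the density of $w_P$ in $q_0$.

The components of $G-P$ evolve independently. The output is therefore $s$-local for every $K$, and a mini-batch of $B$ terms costs $O_\Delta(BKs)$.

## 5 Convergence analysis

All our upper bounds use the following settings.

**Assumption 1.** The momentum is fully refreshed, $\beta_k=k/K$, $\eta=K^{-1/3}$, and the coordinates that are moved start from $\mathcal N(0,I)$.

We call DAIS with the true likelihood and these settings *untuned*. Unless stated otherwise, the positive constants $c,C,C_0$ depend only on $\Delta$, while $C_\kappa$ depends on $\Delta$ and $\kappa$.

### 5.1 The minimax gap

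**Theorem 1.** *Let $G$ have degrees at most $\Delta$ and let $s\ge1$.*

*(a) For every model in $\mathcal M(G,\kappa)$ there are $P,\tilde w,\tau$ such that, under Assumption 1 and for all $K\ge e^{C_\kappa s}$, pinned SL-DAIS is $s$-local and satisfies*

$$
\log p(\mathcal D)-\mathcal L\ \le\ C\,\mathrm{cut}_s(G)\log\kappa+e^{C_\kappa s}NK^{-1/3}.
$$

*(b) If $\kappa\ge(2s)^{C_0}$, there is a model in $\mathcal M(G,\kappa)$ with $Q=0$ for which every $s$-local $q$ satisfies*

$$
\mathrm{KL}(q\,\|\,\pi)\ \ge\ c\,\mathrm{cut}_s(G)\log\kappa .
$$

*Consequently, for $\kappa\ge(2s)^{C_0}$,*

$$
c\,\mathrm{cut}_s(G)\log\kappa\ \le\ \Gamma^*(G,\kappa,s)\ \le\ C\,\mathrm{cut}_s(G)\log\kappa .
$$

The proof is in Sec. A.2–A.4.

The constants depend on neither $N$ nor $s$, and both bounds use the same budget $s$. In this regime the optimal gap per site is of order $s^{-1}\log\kappa$ on a path and $s^{-1/d}\log\kappa$ on a $d$-dimensional grid, for $s\le N/2$. On an expander it is of order $\log\kappa$, the same as for a mean-field approximation.

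### 5.2 Extensions of the lower bound

A sampler can be cheap even if some of its random bits are read by many sites. Each such bit lowers our bound by at most one nat.

**Proposition 1.** *In Theorem 1(b), allow each site, after seeing its seeds, to read at most $R\le\kappa^{1/C_0}$ adaptively chosen bits from a common finite string of independent fair bits. Let $g\le NR/s$ be the expected number of bits read by more than $s$ sites. Then the same model satisfies*

$$
\mathrm{KL}(q\,\|\,\pi)\ge c\,\mathrm{cut}_s(G)\log\kappa-g .
$$

See Sec. A.4 for the proof. The hard likelihoods above are not log-concave, but the obstruction also appears in linear regression when sites are vector-valued.

**Proposition 2.** *For every $G$ and $s$ there is a linear regression model with $m\le C\log(2s)$ standard normal coefficients per site, in which each observation involves only the endpoints of one edge, with the following property. For every noise level $\sigma\le\sigma_0(\Delta,s)$, every response vector and every $s$-local $q$,*

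$$
\mathrm{KL}(q\,\|\,\pi)\ge c\,m\,\mathrm{cut}_s(G)\log(1/\sigma).
$$

See Sec. A.5. On expanders, $\kappa$ need not grow with $s$.

**Proposition 3.** *Let $N\ge2$ and $0<\varphi\le1$, and suppose that $|\partial S|\ge\varphi|S|$ whenever $|S|\le N/2$. There are $\kappa$ and $c'>0$, depending only on $\Delta$ and $\varphi$, and a model in $\mathcal M(G,\kappa)$ such that $\mathrm{KL}(q\|\pi)\ge N$ for every $s$-local $q$ with $s\le c'N/\log N$.*

See Sec. A.6.

### 5.3 Untuned DAIS

Pinned SL-DAIS needs a separator and learned values. Untuned DAIS needs neither, and it still benefits from any small cut that exists.

**Theorem 2.** *For every model in $\mathcal M(G,\kappa)$, every $s\ge1$ and every $K\ge e^{C_\kappa s}$, untuned DAIS satisfies*

$$
\frac{\log p(\mathcal D)-\mathcal L}{N}\ \le\ C_\kappa\sqrt{\frac{\mathrm{cut}_s(G)}{N}}+e^{C_\kappa s}K^{-1/3}.
$$

The proof is in Sec. A.1. It does not require the chain to mix on the full posterior.

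For the converse, call a sampling rule *amortized with radius $r$* if $w_i$ is a function of the independent site seeds within distance $r$ of $i$ and of the model terms involving those sites. The function may depend on $G$, $i$ and $\kappa$, but not on the remaining data.

**Corollary 1.** *For a family of graphs with degrees at most $\Delta$, the following are equivalent.*

1. *The family is hyperfinite.*
2. *For every $\kappa$, the gap per site of untuned DAIS tends to zero as $K\to\infty$, uniformly over the family and over $\mathcal M(G,\kappa)$.*
3. *For every $\kappa$ and $\varepsilon>0$, amortized rules of some fixed radius achieve $\mathrm{KL}(q\|\pi)\le\varepsilon N$ on all these models.*
4. *As $s\to\infty$, $\Gamma^*(G,\kappa,s)/(N\log\kappa)$ tends to zero uniformly in $G$ and $\kappa\ge2$.*

See Sec. A.7.

## 6 Related work

Zhang et al. (2021) and Jankowiak & Phan (2022) analyze DAIS and SL-DAIS for linear regression. Geffner & Domke (2022) develop subsampled bounds for conditionally independent local variables. For dependent variables, Ryder et al. (2021) use flows with finite receptive fields to obtain unbiased mini-batches in time series, and Lemma 1 applies the same idea to DAIS. Wiemann & Katzfuss (2026) use reduced ancestor sets for spatial fields.

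Partitioning is an established route to upper bounds (Xing et al., 2004; Jung & Shah, 2007). Jain et al. (2018) prove a lower bound for variational families closed under products and conditioning, using disjoint copies of one model. To our knowledge, Theorem 1 is the first matching lower bound that holds on every bounded-degree graph and for all local samplers.

El Alaoui & Montanari (2019) show that local algorithms estimate optimally on amenable graphs when given side information. Closest to Corollary 1 are Hutchcroft et al. (2026). They prove that sign-symmetric local rules can coordinate exactly on hyperfinite families, and that Glauber dynamics succeeds there. Our implication (3)⇒(1) is essentially their converse combined with a random change of signs. Theorem 1 has no symmetry restriction. The use of free-energy dissipation in Theorem 2 goes back to Holley (1971), and averaged Fisher information bounds for Langevin algorithms appear in Balasubramanian et al. (2022).

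That codes are hard to sample locally is due to Goldreich et al. (2010) and Lovett & Viola (2012), whose sensitivity arguments motivate Sec. A.4. Proposition 3 is close to these results and uses the overlap gap method (Gamarnik & Sudan, 2017).

Small cuts are known to limit the dimension of local codes (Bravyi et al., 2010). Baspin (2023) gives a converse for binary codes on grids and a partial converse on expanders. Our Lemma 3 is a constant-factor converse on every bounded-degree graph, with $O(\log 2s)$ bits per site. Its use of generic local linear maps is in the spirit of Bartholdi & Kielak (2019).

## 7 Discussion

For the models studied here, and for $\kappa\ge(2s)^{C_0}$, one graph parameter determines the worst-case cost of local sampling, and a pinned surrogate is enough to reach the optimum.

Theorem 1(a) establishes that good parameters exist. It does not show that gradient descent finds them, and its bound on $K$ is exponential in $s$. The lower bounds concern locally sampled distributions, so they do not exclude objectives that exploit analytic knowledge of marginals and entropy. For fixed $\kappa$ and unrestricted parameters, we prove a persistent linear gap on expanders but leave general non-hyperfinite families open.

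## A Appendix

We prove Theorem 2 in Sec. A.1 and deduce Theorem 1(a) in Sec. A.2. Sec. A.3 constructs the codes, and Sec. A.4 uses them to prove Theorem 1(b) and Proposition 1. Sec. A.5–A.7 prove the remaining statements.

### A.1 Untuned DAIS

In this subsection $C$ may depend on both $\Delta$ and $\kappa$. For $|\beta|\le1$ put

$$
U(w)=\tfrac12w^\top Qw-\Psi_{\rm L}(w)+\Psi_{\rm L}(0),\qquad V_\beta=\tfrac12|w|^2+\beta U,\qquad \pi_\beta=e^{-V_\beta}/Z_\beta .
$$

Then $\pi_0=q_0$ and $\pi_1=\pi$. With $b=(\Delta+1)\kappa$ and $L=2+(2\Delta+1)\kappa$,

$$
|\partial_iU(w)|\le b+\sum_j|Q_{ij}||w_j|,\qquad\|\nabla^2V_\beta\|\le L. \tag{4}
$$

The lower bound on $K$ lets us assume $\eta^2L\le2$, and hence $\eta\le1$. Let $\rho_k$ be the law of $w^k$. When studying step $k$ we abbreviate it as $(w,v)\mapsto(w',\hat v)$, with midpoint $\hat w$ and potential $V$.

**Step 1: moments.** Let $\mu=\kappa(b+3)$. We claim that every coordinate has $L^2$ norm at most $\mu$ under every $\rho_k$ and every $\pi_\beta$.

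For $\rho_k$ we use induction and the formula

$$
w_i'=(1-\tfrac{\eta^2}2)w_i+\eta(1-\tfrac{\eta^2}4)v_i-\tfrac{\eta^2}2\beta_k\,\partial_iU(\hat w).
$$

The first two terms are orthogonal in $L^2$, so their sum has norm at most $(1-\eta^2/2)\mu+\eta^2/2$. By Eqn. 4, the last term has norm at most $\frac{\eta^2}2\big(b+(1-1/\kappa)\mu+\frac12\big)$. The total is at most $\mu$.

For $\pi_\beta$, let $\mu_*$ be the largest coordinate norm. The identity $\mathbb E[w_i\partial_iV_\beta]=1$ and Eqn. 4 give $\mu_*^2/\kappa\le1+b\mu_*$, so $\mu_*\le\mu$.

In particular, each coordinate of $\nabla V(w)$, $\nabla V(\hat w)$ and $\hat v$ has second moment at most $C$.

**Step 2: energy error.** Let $\mathcal E_k=V(w')-V(w)+\frac12(|\hat v|^2-|v|^2)$. We show that

$$
|\mathbb E\,\mathcal E_k|\le C\eta^4N. \tag{5}
$$

Put $a=\eta v/2$, $g=\nabla V(w+a)$ and $d=\nabla V(w+2a)-g$. Since $w'=w+2a-\eta^2g/2$,

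$$
\mathcal E_k=\big[V(w+2a)-V(w)-2g\cdot a\big]-\tfrac{\eta^2}2\,g\cdot d+r,\qquad|r|\le L\eta^4|g|^2/8 .
$$

Expand each site and edge term at $w$. The bracket equals $\frac13\nabla^3V(w)[a,a,a]$ up to an error of at most $C\sum_ia_i^4$, and the cubic term has mean zero.

Similarly, $d_i-(\nabla^2V(w)a)_i$ is bounded by $C\sum_ja_j^2$, where $j$ ranges over $i$ and its neighbors. Thus $|\mathbb E[d\mid w]|\le C\eta^2\sqrt N$. Both $|d|$ and $|g-\nabla V(w)|$ are at most $L|a|$, so $|\mathbb E\,g\cdot d|\le C\eta^2N$. This proves Eqn. 5.

**Step 3: dissipation controls Fisher information.** Define

$$
D_k=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\hat v\mid w')\,\|\,\mathcal N(0,I)\big)\ \ge\ \tfrac12\,\mathbb E\big|\mathbb E[\hat v\mid w']\big|^2 .
$$

We show that

$$
\eta^2\,\mathcal I(\rho_k\|\pi_{\beta_k})\le4D_k+C\eta^4N. \tag{6}
$$

Let $A=(I-\frac{\eta^2}4\nabla^2V(\hat w))^{-1}$. Then $\partial w'/\partial v=\eta A^{-1}$, $\|A\|\le2$ and $\|A-I\|\le C\eta^2$. For a smooth compactly supported $f$, Gaussian integration by parts in $v$ gives

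$$
\eta\,\mathbb E\nabla f(w')=\mathbb E\big[f(w')(Av-t)\big],\qquad t_i=\sum_j\partial_{v_j}A_{ij}.
$$

Hence $\rho_k$ is weakly differentiable and $\eta\nabla\log\rho_k(w')=-\mathbb E[Av-t\mid w']$.

Differentiating the inverse gives $t=\frac{\eta^3}8Ay$, where $y_i=\sum_{j,l}\partial^3_{ijl}V(\hat w)A_{jl}$. Each of these sums has boundedly many nonzero terms, so $|t|\le C\eta^3\sqrt N$. Also $|\hat v-v+\eta\nabla V(w')|\le L\eta^2|\hat v|/2$. Therefore

$$
\eta\,(\nabla\log\rho_k+\nabla V)(w')=-\mathbb E[\hat v\mid w']+r',\qquad\mathbb E|r'|^2\le C\eta^4N,
$$

and Eqn. 6 follows.

**Step 4: an LSI with a defect.** Choose $P$ as in Sec. 4.2. If every coordinate has $L^2(\rho)$ norm at most $\mu$, we claim that

$$
\mathrm{KL}(\rho\|\pi_\beta)\le\Lambda\,\mathcal I(\rho\|\pi_\beta)+C|P|,\qquad\Lambda=e^{Cs}. \tag{7}
$$

Split the divergence into its marginal part on $P$ and its conditional part.

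Given $w_P$, the measure $\pi_\beta$ is a product over components of at most $s$ sites. Convolve each $\psi$ with a Gaussian of scale $2(2\Delta+1)\kappa^2$. This changes each term by at most $C$ and makes the Hessian of their sum at most $1/(2\kappa)$ in norm. Since $I+\beta Q\succeq I/\kappa$, each component potential is within $Cs$ of a $1/(2\kappa)$-strongly convex function. By Sec. 3.2, the conditional part is at most $e^{Cs}\mathcal I(\rho\|\pi_\beta)$.

Let $W$ be the negative log density of the marginal $\pi_{\beta,P}$. The marginal part is $\mathbb E_\rho W-h(\rho_P)$. We have

$$
\nabla^2W=\mathbb E[\nabla_P^2V_\beta\mid w_P]-\mathrm{Cov}(\nabla_PV_\beta\mid w_P)\preceq LI .
$$

Average the inequality $W(x)\le W(x')+\nabla W(x')\cdot(x-x')+\frac L2|x-x'|^2$ over independent $x\sim\rho_P$ and $x'\sim\pi_{\beta,P}$. The linear term has mean $-|P|$, so

$$
\mathbb E_\rho W\le h(\pi_{\beta,P})+2L\mu^2|P|\le C|P|.
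$$

Finally, Sec. 3.2 and Jensen's inequality give

$$
-h(\rho_P)\le\tfrac12\mathbb E_\rho|\nabla_P\log\rho|^2\le\mathcal I(\rho\|\pi_\beta)+C|P|.
$$

This proves Eqn. 7.

**Step 5: the gap.** Let $\Gamma=\log p(\mathcal D)-\mathcal L$. The leapfrog map preserves volume, so $D_k=h(\rho_k)-h(\rho_{k-1})+\frac12\mathbb E(|\hat v^k|^2-|v^k|^2)$. Summing gives

$$
\Gamma=\mathrm{KL}(\rho_K\|\pi)+\sum_kD_k\ \ge\ \sum_kD_k .
$$

Let $\bar F=\frac1K\sum_{k=0}^{K-1}\mathrm{KL}(\rho_k\|\pi_{\beta_k})$, whose first term is zero. Eqns. 6 and 7 and the relation $K\eta^3=1$ imply

$$
\bar F\le\Lambda\eta\,(4\Gamma+C\eta N)+C|P|. \tag{8}
$$

Next let $u(\beta)=\mathbb E_{\pi_\beta}U=-\frac{d}{d\beta}\log Z_\beta$. This function is nonincreasing, and $|u|\le CN$ on $[-1,1]$ by Step 1. Telescoping Eqn. 3 gives

$$
\Gamma=\sum_{k=1}^K\mathbb E\,\mathcal E_k+\frac1K\sum_{k=0}^{K-1}\mathbb E_{\rho_k}U-\int_0^1u(\beta)\,d\beta .
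$$

For $0<t\le1$ and $0\le\beta\le1$, the Gibbs variational inequality yields

$$
t\,\mathbb E_\rho U\le\mathrm{KL}(\rho\|\pi_\beta)+\log(Z_{\beta-t}/Z_\beta)\le\mathrm{KL}(\rho\|\pi_\beta)+t\,u(\beta-t).
$$

By monotonicity, the average of $u(\beta_k-t)$ exceeds $\int_0^1u$ by at most $CN(t+1/K)$. Together with Eqn. 5 this gives

$$
\Gamma\le\bar F/t+CN(t+\eta).
$$

Take $t=\max\{8\Lambda\eta,\sqrt{|P|/N}\}$, which is at most $1$ when $K\ge(8\Lambda)^3$. Substitute Eqn. 8 and move the resulting term, which is at most $\Gamma/2$, to the left. We obtain $\Gamma\le C(\Lambda\eta N+\sqrt{N|P|})$, which proves Theorem 2. ∎

### A.2 Pinned SL-DAIS

Keep $b,L,\mu$ from Sec. A.1. Let $\tilde w$ maximize the marginal posterior density $\pi_P$, and set $\tau^2=1/L$.

At this point $\mathbb E_\pi[\nabla V_1\mid w_P=\tilde w]=0$. For coordinates in $P$ this is the first-order condition, and for the others it is integration by parts. The conditional mean $\bar w$ therefore solves

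$$
(I+Q)\bar w=\mathbb E_\pi[\nabla\Psi_{\rm L}\mid w_P=\tilde w].
$$

Diagonal dominance gives $\|\tilde w\|_\infty\le\|\bar w\|_\infty\le\kappa b$.

Absorb the interactions with $\tilde w$ into the site terms. The pinned model then lies in $\mathcal M(G-P,2\kappa b)$, and $\mathrm{cut}_s(G-P)=0$. By Theorem 2, its DAIS gap $\Gamma_{\rm pin}$ is at most $e^{C_\kappa s}NK^{-1/3}$.

Comparing the two bounds gives

$$
\log p(\mathcal D)-\mathcal L=\Gamma_{\rm pin}-\log\pi_P(\tilde w)-\tfrac{|P|}2\log(2\pi e\tau^2)+\mathbb E\big[V_1(w^K_{P^c},w_P)-V_1(w^K_{P^c},\tilde w)\big].
$$

The vector $w_P-\tilde w$ is centered and independent of $w^K_{P^c}$, so the last term is at most $L\tau^2|P|/2=|P|/2$. Since $\tilde w$ is a mode,

$$
-\log\pi_P(\tilde w)\le h(\pi_P)\le\tfrac{|P|}2\log(2\pi e\mu^2).
$$

The gap is thus at most $\Gamma_{\rm pin}+\frac{|P|}2(1+\log(L\mu^2))$. As $L\mu^2\le C\kappa^5$, Theorem 1(a) follows. ∎

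### A.3 Codes on an arbitrary graph

We first spread the cost of an optimal cut over the sites. Fractional partitions of this kind are studied by Lovász (2020), and the rounding follows Kleinberg & Tardos (2002).

**Lemma 2.** *There are weights $0\le\lambda_i\le\deg(i)$ with $\sum_i\lambda_i\ge\mathrm{cut}_s(G)$ such that $\sum_{i\in S}\lambda_i\le|\partial S|$ whenever $|S|\le s$.*

*Proof.* Maximize $\sum_i\lambda_i$ subject to $\lambda\ge0$ and the constraints on sets. Singletons give $\lambda_i\le\deg(i)$. By linear programming duality, the optimum equals $\sum_Sx_S|\partial S|$ for some weights $x_S\ge0$ on sets of size at most $s$, with $\sum_{S\ni i}x_S\ge1$ for each $i$.

Give each $S$ an independent exponential clock of rate $x_S$. Assign each site to the earliest set containing it. All parts then have at most $s$ sites.

An edge is cut only if the earliest set meeting it contains exactly one endpoint. The sets meeting an edge $e$ have total rate at least one, so this has probability at most $\sum_{S:e\in\partial S}x_S$. The expected number of cut edges is therefore at most the optimum. ∎

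Here and in Sec. A.4–A.5 we may discard components of $G$ with at most $s$ sites. We put no observations on them, marginalizing them cannot increase the KL divergence, and $\mathrm{cut}_s$ is unchanged. A remaining component of size $n$ needs at least $\lceil n/s\rceil-1\ge n/(2s)$ deletions. We may therefore assume

$$
N\le2s\,\mathrm{cut}_s(G),\qquad |\partial S|\ge1\ \text{ for }1\le|S|\le s. \tag{9}
$$

Suppose we are given dimensions $m_i$ and linear maps $\Theta_{ij}:\mathbb F_2^{m_i}\times\mathbb F_2^{m_j}\to\mathbb F_2^{4M}$ for $ij\in E$. A word $x=(x_i)$ *violates* $ij$ if $\Theta_{ij}(x_i,x_j)\ne0$. A *codeword* violates no edge. The *support* of $x$ is the set of sites with $x_i\neq0$.

**Lemma 3.** *If $M$ is an integer with $2^M\ge48\Delta^2s^2$, there are dimensions $0\le m_i\le\bar m:=3\Delta M$ and maps $\Theta_{ij}$ such that*

1. *$k:=\sum_im_i-4M|E|\ge M\,\mathrm{cut}_s(G)/4$, and*
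2. *every nonzero codeword has more than $s$ sites in its support.*

*In particular there are at least $2^k$ codewords.*

*Proof.* Round each $M\lambda_i/2$ independently to an adjacent integer $t_i$, preserving its mean. Then $\mathbb E\,2^{t_i}\le e^{M\lambda_i/2}\le2^{M\lambda_i}$. Set $m_i=2M\deg(i)+t_i\le\bar m$, and choose the maps independently and uniformly.

Call a connected set $S$ with $1\le|S|\le s$ *bad* if it is the support of a codeword. Write $\deg S=\sum_{i\in S}\deg(i)$. Exactly $(\deg S+|\partial S|)/2$ edges meet $S$. A fixed word with support $S$ satisfies each of them independently with probability $2^{-4M}$. By Lemma 2,

$$
\Pr(S\text{ is bad})\le\mathbb E\,2^{\sum_{i\in S}m_i}\cdot2^{-2M(\deg S+|\partial S|)}\le2^{-M|\partial S|}.
$$

A given site lies in at most $(\Delta s)^j$ connected sets with $|S|\le s$ and $|\partial S|=j$. To see this, explore $S$ from that site in a fixed breadth-first order. At most $\Delta s$ edges are examined, and the positions of the $j$ edges that leave $S$ determine $S$.

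By Eqn. 9, a site therefore lies in a bad set with probability at most $\sum_{j\ge1}(\Delta s2^{-M})^j\le2\Delta s2^{-M}$. Delete all coordinates of these sites, setting their $m_i$ to zero.

Property 2 now holds. Indeed, the restriction of a codeword to a connected component of its support is again a codeword, so a violation of property 2 would produce a bad set of undeleted sites.

Since $\sum_i2M\deg(i)=4M|E|$, Eqn. 9 gives

$$
\mathbb E\,k\ge\tfrac M2\mathrm{cut}_s(G)-\bar m\cdot2\Delta s2^{-M}N\ge M\,\mathrm{cut}_s(G)\big(\tfrac12-12\Delta^2s^22^{-M}\big).
$$

Some outcome therefore also satisfies property 1. ∎

### A.4 The minimax lower bound

We prove Proposition 1. Theorem 1(b) is the case $R=0$.

Set $M=\lfloor\log_2\kappa/(12\Delta+6)\rfloor$ and $T=2^M$. If $C_0$ is large enough, then $T$ exceeds any prescribed absolute constant and

$$
T\ge48\Delta^2s^2,\qquad T\ge8\Delta s^2M+4R. \tag{10}
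$$

Take the code from Lemma 3.

**The model.** At site $i$, partition $\mathbb R$ into $2^{m_i}$ intervals of equal standard normal mass. Label them by $\mathbb F_2^{m_i}$, and let $x_i(w_i)$ be the label of $w_i$. Put $\delta=2^{-\bar m}/T$. Let $\zeta,\zeta'$ be independent, with a fixed smooth symmetric density supported in $[-1,1]$.

Take $Q=0$, $\psi_i=0$ and

$$
\psi_{ij}(w_i,w_j)=-4T\,\Pr\Big(\Theta_{ij}\big(x_i(w_i+\delta\zeta),\,x_j(w_j+\delta\zeta')\big)\ne0\Big).
$$

Since $\psi_{ij}\le0$, it is the log likelihood of a Bernoulli observation. Its derivatives up to order four are at most an absolute constant times $T\delta^{-4}=T^{12\Delta+5}$, and so are at most $\kappa$.

Every interval has length at least $2\delta$, so each perturbation preserves the label with probability at least $1/2$. Hence $\Psi_{\rm L}(w)\le-T\nu$, where $\nu$ is the number of edges violated by $x(w)$.

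Conversely, $\Psi_{\rm L}(w)=0$ if $x(w)$ is a codeword and every $w_i$ is more than $\delta$ from the endpoints of its interval. A trimmed interval has prior mass at least $2^{-m_i}(1-1/T)$. Therefore

$$
\log p(\mathcal D)\ge\Big(k-\sum_im_i\Big)\log2-2N/T .
$$

Let $w\sim q$ and $X=x(w)$. Under the prior, $X$ would be uniform. By data processing,

$$
\begin{aligned}
\mathrm{KL}(q\|\pi)&=\mathrm{KL}\big(q\,\|\,\mathcal N(0,I)\big)-\mathbb E_q\Psi_{\rm L}+\log p(\mathcal D)\\
&\ge k\log2-H(X)+T\,\mathbb E\nu-2N/T .
\end{aligned}\tag{11}
$$

It remains to show that a local sampler with few violations has little entropy.

**The entropy bound.** List all seeds and shared bits as independent inputs $\xi_\ell$. Independence gives $I(X;\xi_\ell\mid\xi_{<\ell})\le I(X;\xi_\ell\mid\xi_{-\ell})$. Since $X$ is a function of the inputs, the chain rule yields

$$
H(X)\le\sum_\ell H(X\mid\xi_{-\ell}).
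$$

*Seeds.* Let $S_\ell$ be the set of sites that use seed $\ell$. Let $p_\ell$ be the probability that an edge meeting $S_\ell$ is violated.

Given $\xi_{-\ell}$, the word is fixed outside $S_\ell$. At most one completion satisfies all edges meeting $S_\ell$, because the difference of two would be a nonzero codeword supported in $S_\ell$. Writing $H_2$ for binary entropy, we obtain

$$
H(X\mid\xi_{-\ell})\le H_2(p_\ell)+p_\ell\,s\bar m\le1/T+p_\ell(M+s\bar m).
$$

The second step uses $H_2(p)\le p\log T+\log(1+1/T)$.

There are at most $Ns$ seeds in use. The endpoints of an edge use at most $2s$ seeds, so $\sum_\ell p_\ell\le2s\,\mathbb E\nu$. The seeds thus contribute at most $Ns/T+8\Delta s^2M\,\mathbb E\nu$.

*Shared bits.* For a bit, $H(X\mid\xi_{-\ell})$ equals $\log2$ times the probability that flipping it changes $X$. The set of sites that read the bit is the same before and after the flip, and only these sites can change.

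Suppose this set has at most $s$ sites and $X$ changes. By Lemma 3, one of the two outcomes violates an edge meeting the set. Flipping preserves the law of the inputs, so

$$
H(X\mid\xi_{-\ell})\le\Pr(\text{more than }s\text{ sites read }\ell)+2\Pr(\text{an endpoint of a violated edge reads }\ell).
$$

The endpoints of an edge read at most $2R$ bits. The bits thus contribute at most $g+4R\,\mathbb E\nu$.

**Conclusion.** By Eqn. 10, $H(X)\le g+Ns/T+T\,\mathbb E\nu$. The violation terms cancel in Eqn. 11, and Eqn. 9 gives

$$
\mathrm{KL}(q\|\pi)\ge\mathrm{cut}_s(G)\Big(\frac{M\log2}4-\frac{6s^2}T\Big)-g\ge\frac M8\,\mathrm{cut}_s(G)-g .
$$

Since $M\ge c\log\kappa$, the proof is complete. ∎

### A.5 Linear regression

Apply Lemma 3 with $M=\lceil\log_2(48\Delta^2s^2)\rceil$. Stack the maps $\Theta_{ij}$ and regard the result as a real 0–1 matrix $\Phi$. It has $n=\sum_im_i$ columns and $n-k$ rows.

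Consider $w\sim\mathcal N(0,I_n)$ and $y\sim\mathcal N(\Phi w,\sigma^2I)$ with $\sigma\le1$. We may pad every site to dimension $m=\bar m$ with unobserved coordinates, since marginalizing them cannot increase the KL divergence.

The columns belonging to any $s$ sites are independent over $\mathbb F_2$. They have an odd maximal minor, so they are also independent over $\mathbb R$. After zero rows are removed, these submatrices range over a finite set determined by $\Delta$ and $s$. Hence there is $a=a(\Delta,s)>0$ such that

$$
|\Phi u|^2\ge a|u|^2\quad\text{for all $u$ supported on at most $s$ sites.}
$$

Also $\|\Phi\|\le C(\Delta,s)$, since its row and column sums are bounded.

We may assume that $\mathrm{KL}(q\|\pi)$ is finite, so that $q$ has a finite nonsingular covariance $\Sigma$. Define the martingale differences

$$
d_\ell=\mathbb E[w\mid\xi_{\le\ell}]-\mathbb E[w\mid\xi_{<\ell}].
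$$

By independence, $d_\ell$ is supported on the sites that use seed $\ell$. Since $\Sigma=\sum_\ell\mathbb E\,d_\ell d_\ell^\top$, we get $\mathrm{Tr}(\Phi\Sigma\Phi^\top)\ge a\,\mathrm{Tr}\,\Sigma$.

The posterior precision is $\Omega=I+\Phi^\top\Phi/\sigma^2$. The Gaussian maximizes entropy at fixed covariance, so

$$
2\,\mathrm{KL}(q\|\pi)\ge\mathrm{Tr}(\Omega\Sigma)-n-\log\det\Sigma-\log\det\Omega\ge n\log\frac a{\sigma^2}-(n-k)\log\frac{1+\|\Phi\|^2}{\sigma^2}.
$$

The last step applies $tx-1-\log x\ge\log t$ to the eigenvalues of $\Sigma$ and uses $\operatorname{rank}\Phi\le n-k$.

Thus $\mathrm{KL}(q\|\pi)\ge k\log(1/\sigma)-C(\Delta,s)N$, where $k\ge m\,\mathrm{cut}_s(G)/(12\Delta)$. By Eqn. 9, the second term is at most half the first when $\sigma\le\sigma_0(\Delta,s)$. This proves Proposition 2. ∎

### A.6 Expanders

Let $M$ be a large constant depending on $\Delta$ and $\varphi$. Set

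$$
m_i=2M\deg(i)+\lfloor\varphi M\rfloor,\qquad\alpha=\varphi/(24\Delta),\qquad\theta=\varphi\alpha/64 .
$$

Then $m_i\le\bar m$ and $k\ge\varphi MN/2$. Choose the maps $\Theta_{ij}$ uniformly at random.

Fix $S$ with $\alpha N/2\le|S|\le\alpha N$, so that $4\theta N\le\varphi|S|/8$. Counting as in Lemma 3, the probability that some word with support $S$ violates at most $4\theta N$ edges is at most

$$
2^{|E|+\varphi M|S|-2M|\partial S|+\varphi M|S|/2}\le2^{|E|-\varphi\alpha MN/4}.
$$

For large $M$, a union bound over $S$ gives maps for which no such word exists. Build the model of Sec. A.4 from these maps. Its derivative bound $\kappa$ depends only on $\Delta$ and $\varphi$, and Eqn. 11 still holds.

If $\mathbb E\nu\ge\theta N$, then $H(X)\le\bar mN$ and Eqn. 11 give $\mathrm{KL}(q\|\pi)\ge(2^M\theta-\bar m-1)N\ge N$.

Suppose instead that $\mathbb E\nu<\theta N$. We use the following bound of Gavinsky et al. (2015). If $n$ indicators are functions of independent inputs and each input affects at most $r$ of them, their sum exceeds its mean by $t$ with probability at most $e^{-2t^2/(rn)}$. Here $r=\Delta s$, so

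$$
\Pr(\nu>2\theta N)\le e^{-4\theta^2N/(\Delta^2s)}.
$$

Replace the seeds one at a time by independent copies. This joins $X$ to an independent copy $X'$ in at most $Ns$ steps, and every intermediate word has the law of $X$. For small $c'$ we have $s\le\alpha N/2$, and with probability at least $1-\alpha/2$ all these words have $\nu\le2\theta N$.

On this event, the difference between $X$ and any intermediate word violates at most $4\theta N$ edges. Their Hamming distance therefore avoids $[\alpha N/2,\alpha N]$. It starts at zero and changes by at most $s$ per step, so it stays below $\alpha N/2$.

The expected distance between $X$ and $X'$ is thus at most $\alpha N$, and the same holds for some fixed value of $X'$. Describing the sites of disagreement and their labels gives

$$
H(X)\le(1+\alpha\bar m)N\log2=(1+\varphi M/8)N\log2 .
$$

For large $M$, Eqn. 11 again yields $\mathrm{KL}(q\|\pi)\ge N$. This proves Proposition 3. ∎

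### A.7 The hyperfinite dichotomy

Theorem 1 gives (1)⇔(4). Theorem 2 gives (1)⇒(2), and the proof of Lemma 1 gives (2)⇒(3).

Suppose that (1) fails. Then there is $\varphi>0$ such that, for every $s$, some graph in the family has $\mathrm{cut}_s(G)\ge\varphi N$. Given a radius $r$, take such a graph with $s=(\Delta+1)^{r+1}$.

Let $J\ge1$ and $f(w)=\tanh(Jw)$. For signs $\sigma\in\{\pm1\}^N$, take $Q=0$, $\psi_i=0$ and

$$
\psi_{ij}=-J\big(1-\sigma_i\sigma_jf(w_i)f(w_j)\big).
$$

These models lie in $\mathcal M(G,CJ^5)$. Restricting the evidence integral to the region where every $\sigma_iw_i\ge1$ shows that $\log p(\mathcal D)\ge-(2+\Delta)N$.

Draw $\sigma$ uniformly, run an amortized rule of radius $r$, and put $Y_i=\sigma_if(w_i)$. Replacing $\sigma$ by $-\sigma$ leaves the model unchanged, so $\mathbb EY_i=0$. Each independent pair $(\sigma_j,\xi_j)$ affects at most $s$ coordinates of $Y$. As in Sec. A.5, $Y$ is a sum of martingale differences, each supported on at most $s$ sites.

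For any vector $u$ with such a support, applying Lemma 2 to the level sets of $u^2$ gives

$$
\sum_i\lambda_iu_i^2\le\sum_{ij\in E}|u_i-u_j|\,|u_i+u_j| . \tag{12}
$$

Let $\Upsilon=\sum_{ij\in E}\mathbb E(1-Y_iY_j)\le2|E|$, and note that

$$
2(1-Y_iY_j)=(1-Y_i^2)+(1-Y_j^2)+(Y_i-Y_j)^2 .
$$

Sum Eqn. 12 over the martingale differences and apply Cauchy–Schwarz. This gives $\sum_i\lambda_i\mathbb EY_i^2\le\sqrt{8|E|\Upsilon}$. Since $\lambda_i\le\deg(i)$, we also have $\sum_i\lambda_i(1-\mathbb EY_i^2)\le2\Upsilon\le\sqrt{8|E|\Upsilon}$.

Adding the two bounds gives $\mathrm{cut}_s(G)\le2\sqrt{8|E|\Upsilon}$, and so $\Upsilon\ge\varphi^2N/(16\Delta)$. The identity in the first line of Eqn. 11 now yields

$$
\mathbb E_\sigma\,\mathrm{KL}(q\|\pi)\ge\Big(\frac{J\varphi^2}{16\Delta}-2-\Delta\Big)N .
$$

Choose $J$, independently of $r$, so that the right side is at least $N$. Then (3) fails for $\kappa=CJ^5$, which completes the proof of Corollary 1. ∎
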